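# Acyclic or NP-Hard: A Dichotomy for Overparameterized Fitting of Connected Nonnegative Einsum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative tensor factorization can now be specified by an einsum string and fit by multiplicative updates, but these updates promise only stationarity. We determine which strings can be fit to near-global optimality when the fitted model may use a larger constant rank. The answer covers every fixed string whose operands are connected through latent indices, arbitrary fully observed data, and every $(\alpha,\beta)$-divergence with $\alpha>0$ and $\beta\ge0$, including squared error and KL. It depends only on the hypergraph of observed indices.

If this hypergraph is acyclic, then for fixed $R$ and $\epsilon$ a randomized linear-time algorithm returns a factorization of constant rank with loss at most $(1+\epsilon)\mathrm{OPT}_R+\epsilon\sum_{\mathbf i} y_{\mathbf i}^{\alpha+\beta}$, where $\mathrm{OPT}_R$ is the best loss at rank $R$. If it is cyclic, then for every constant $R'\ge4$ it is NP-hard to tell a binary tensor with a nearly exact rank-4 fit from one that is far from all rank-$R'$ models. For strings with one latent index shared by all operands, we also determine exactly when the extra rank is needed. The constants in the algorithms are far too large for practical use.

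## 1. Introduction

Scientists increasingly tailor nonnegative tensor factorizations to their data. Hood and Schein (2026) made this easy. The user of their algorithm, NNEinFact, writes a model as an einsum string, and a single multiplicative update decreases the loss whatever the string.

Their guarantee is that limit points are stationary. They report that some models stall at poor stationary points, and they suggest restarts. A modeler who obtains a bad fit therefore cannot tell whether the string or the optimizer is at fault. This raises a basic question: *for which strings can any efficient algorithm come close to the global optimum?*

The NP-hardness of nonnegative matrix factorization (Vavasis, 2009) does not answer it. That result needs the rank to grow with the input, whereas applications pair large modes with small ranks. It also leaves open the usual remedy for a poor fit, which is to add latent dimensions. We fix the string and the target rank, let the modes grow, and allow the fitted rank to be any larger constant.

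**Contributions.** Our algorithms apply to fully observed tensors and to $(\alpha,\beta)$-divergences with $\alpha>0$ and $\beta\ge0$. They incur a small multiplicative error and a small additive error.

i. **A dichotomy.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a connected string can be fit near-optimally in polynomial time, with constant extra rank, if and only if its observed indices form an acyclic hypergraph. The way the latent indices connect the operands is irrelevant.

ii. **One algorithm for all connected acyclic strings.** It makes a constant number of passes over the tensor and assumes no separability, incoherence, density or boundedness.

iii. **Hardness that survives overparameterization.** Every connected cyclic string is NP-hard to fit at target rank 4, whatever constant rank the output may use. This holds for binary data with no missing entries.

iv. **When extra rank is needed.** CP, Tucker, tensor-train, tensor ring and the custom models fit by Hood and Schein need none. For strings with one latent index shared by all operands, we characterize those that do.

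## 2. Classifying Einsum Strings by Their Observed Indices

The data is a tensor $\mathcal Y\in\mathbb R_{\ge0}^{I_1\times\dots\times I_M}$ with $N=\prod_m I_m$ cells $\mathbf i=(i_1,\dots,i_M)$. A string with $L$ operands and $K$ latent indices $\mathbf r=(r_1,\dots,r_K)$ specifies the model

$$\hat y_{\mathbf i}=\sum_{\mathbf r}\hat y_{\mathbf i,\mathbf r},\qquad \hat y_{\mathbf i,\mathbf r}=\prod_{\ell=1}^L\theta^{(\ell)}_{\mathbf i_\ell,\mathbf r_\ell},\qquad \theta^{(\ell)}\ge0 .$$

The *scope* $S_\ell\subseteq[M]$ is the set of modes that appear in operand $\ell$. Every mode lies in some scope. The model has *rank* $R$ if every latent index ranges over $[R]$.

A *product* is a function $\prod_\ell f_\ell(\mathbf i_\ell)$. A rank-$R$ model is thus a sum of $R^K$ nonnegative products.

A string is *connected* if joining operands that share a latent index gives a connected graph. In that case every sum of $R$ nonnegative products is a rank-$R$ model: let each operand vanish unless all its latent indices are equal. Any string becomes connected when one new latent index is added to all its operands, so mixtures of arbitrary einsum models are covered.

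**Losses.** Let $\alpha>0$, $\beta\ge0$ and $\gamma=\alpha+\beta$. The $(\alpha,\beta)$-divergence is

$$\mathcal L(x,z)=\begin{cases}\frac1{\alpha\beta}\left(\frac\alpha\gamma x^\gamma+\frac\beta\gamma z^\gamma-x^\alpha z^\beta\right)&\beta>0,\\[2pt] \frac1{\alpha^2}\left(z^\alpha-x^\alpha+\alpha x^\alpha\log\frac xz\right)&\beta=0,\end{cases}$$

with the usual conventions at zero. Write $\mathcal L(\mathcal Y,\hat{\mathcal Y})=\sum_{\mathbf i}\mathcal L(y_{\mathbf i},\hat y_{\mathbf i})$, and let $\mathrm{OPT}_R$ be its infimum over rank-$R$ models. Put $\operatorname{mass}(\mathcal Y)=\sum_{\mathbf i}y_{\mathbf i}^\gamma$. This is the total count under KL and the squared Frobenius norm under squared error. A model is *$(R,\epsilon)$-optimal* if

$$\mathcal L(\mathcal Y,\hat{\mathcal Y})\le(1+\epsilon)\,\mathrm{OPT}_R+\epsilon\operatorname{mass}(\mathcal Y).$$

**Acyclic strings.** A string is *acyclic* if its modes can be numbered so that, for each $m$, one of the sets $S_\ell\cap[m]$ with $m\in S_\ell$ contains all the others. Otherwise it is *cyclic*. This is the usual acyclicity of the hypergraph of scopes (Beeri et al., 1983).

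Call the largest such set $F_m$, and put $P_m=F_m\setminus\{m\}$. Every nonempty subset $S$ of a scope lies in $F_{\max S}$, and every $F_m$ lies in a scope. So the products are exactly the functions $\prod_m f_m(\mathbf i_{F_m})$.

**Hierarchical strings.** Let $O_m=\{\ell:m\in S_\ell\}$. A string is *hierarchical* if any two sets $O_m$ are disjoint or comparable under inclusion.

Number the modes of such a string by decreasing $|O_m|$. Then $S_\ell\cap[m]=\{m'\le m:O_{m'}\supseteq O_m\}$ for every $\ell\in O_m$. So the string is acyclic, and the sets $F_m$ are the root-to-node paths of a forest.

A hierarchical string is *nested* if each $O_m$ contains an operand $\ell(m)$ that carries every latent index occurring in $O_m$. A *mixture string* has a single latent index, carried by every operand. In a mixture string we assume that no scope lies inside another, since such an operand can be absorbed. Hierarchical mixture strings are nested.

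**Example 1: One operand per mode.** CP, Tucker, low-rank Tucker, tensor-train, tensor ring and tensor wheel are nested. So are the Uber, ICEWS and WITS models of Hood and Schein. The cycle in a tensor ring runs through latent indices and does not count.

**Example 2: Mixtures of Markov chains.** The string `ijr,jkr->ijk` is nested. The string `ijr,jkr,klr->ijkl` is acyclic but not hierarchical.

**Example 3: Mixtures of many-body models.** The string `ijr,jkr,ikr->ijk` is cyclic. It describes mixtures of the pairwise models of Ghalamkari et al. (2023), and is also known as the nonnegative Bhattacharya–Mesner decomposition.

## 3. A Dichotomy for Near-Global Fitting

Constants may depend on the string, the loss, $R$ and $\epsilon\in(0,1)$. They never depend on $\mathcal Y$ or its dimensions. Running times count arithmetic operations, including powers and logarithms. Appendix B treats finite precision.

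**Theorem 3.1 (acyclic strings).** *Fix a connected acyclic string, $\alpha>0$, $\beta\ge0$, $R$ and $\epsilon$. There are constants $U$ and $J$ for which Algorithm 1 takes time $O(N)$ and returns a factorization of rank $2^{MJ}$ that is $(R,\epsilon)$-optimal with probability at least $0.9$.*

The algorithm first divides out a reference model. The loss is homogeneous of degree $\gamma$ and the case $\mathcal Y=0$ is trivial, so assume $\operatorname{mass}(\mathcal Y)=1$. Then $p=\mathcal Y^\gamma$ is a probability distribution on cells. Define

$$\mu(\mathbf i)=\prod_{m=1}^M p(i_m\mid\mathbf i_{P_m}),\qquad \nu=\mu^{1/\gamma},\qquad x=y/\nu , \tag{1}$$

taking undefined conditional distributions to be uniform. The function $\nu$ is a product, and it is positive wherever $y$ is. We write $\mathbb E$ for expectation under $\mu$. Values on $\mu$-null sets may be chosen arbitrarily.

---

**Algorithm 1: Fitting by sampled fibers**

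**Input:** a tensor $\mathcal Y$ of mass 1, a cutoff $U$, and a number of rounds $J$.

1. Compute $\mu,\nu,x$ and $w=\min(x^\alpha/U,1)$. Let $\Pi$ be the partition of the cells with one part.
2. Repeat $J$ times:
   - Set $v_M=w-\mathbb E[w\mid\Pi]$.
   - For $m=M,\dots,1$:
     - For each value $a$ of $\mathbf i_{P_m}$, draw $b_a\sim\mu(\mathbf i_{[m-1]}\mid\mathbf i_{P_m}=a)$.
     - Draw $\tau$ uniformly from $[-1,1]$, and set $f_m(a,i_m)=\operatorname{sign}(v_m(b_a,i_m)-\tau)\in\{\pm1\}$.
     - Set $v_{m-1}=\mathbb E[v_mf_m\mid\mathbf i_{[m-1]}]$.
   - Refine $\Pi$ by the values of $f_1,\dots,f_M$.
3. Return $\hat{\mathcal Y}=\nu\cdot\mathbb E[x^\alpha\mid\Pi]^{1/\alpha}$.

---

NNEinFact never increases the loss. The output can therefore initialize it, once zeros are raised to a sufficiently small floor, with arbitrarily little change to the guarantee.

The lower bounds hold for more losses. Call a nonnegative loss *regular* if, for $j=0,1$, the map $\mathcal L(j,\cdot):[0,\infty)\to[0,\infty]$ is continuous, is finite on $(0,\infty)$, vanishes exactly at $j$, and tends to infinity at infinity. Examples are all $(\alpha,\beta)$-divergences with $\alpha>0$ and $\alpha+\beta>0$, the Jensen–Shannon divergence, and absolute error. Put

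$$c_{\mathcal L}=\min_{z\ge0}\,[\mathcal L(0,z)+\mathcal L(1,z)]>0 .$$

For KL, $c_{\mathcal L}=\log2$. The mass of a binary tensor is its number of ones.

**Theorem 3.2 (cyclic strings).** *Fix a connected cyclic string, a regular loss, a rank $R'\ge4$ and $0<\epsilon<c_{\mathcal L}/2$. Given a nonzero binary tensor, it is NP-hard to distinguish*

$$\mathrm{OPT}_4\le\epsilon\operatorname{mass}(\mathcal Y)\qquad\text{from}\qquad \mathrm{OPT}_{R'}\ge(c_{\mathcal L}-\epsilon)\operatorname{mass}(\mathcal Y).$$

On the hard instances, a rank-one model already has loss about $c_{\mathcal L}\operatorname{mass}(\mathcal Y)$. So it is hard to improve noticeably on rank one, even when rank four fits almost exactly.

**Theorem 3.3 (fitting at the target rank).**

*(a) Fix a nested string, $\alpha>0$, $\beta\ge0$, $R$ and $\epsilon$. An $(R,\epsilon)$-optimal factorization of rank $R$ can be found in time $O(N)$ with probability at least $0.9$.*

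*(b) Fix a regular loss and an acyclic mixture string that is not hierarchical. For some $c>0$, it is NP-hard to distinguish $\mathrm{OPT}_3=0$ from $\mathrm{OPT}_3\ge c\operatorname{mass}(\mathcal Y)$ for nonzero binary tensors.*

Call a string *tractable* if, for all $R$ and $\epsilon$, some randomized polynomial-time algorithm finds an $(R,\epsilon)$-optimal factorization of constant rank. Call it *properly tractable* if that rank can always be $R$. For small $\epsilon$, such algorithms would decide the corresponding gap problems above. This gives the classification.

**Corollary 3.4.** *Let $\alpha>0$ and $\beta\ge0$ be rational, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A connected string is tractable if and only if it is acyclic. A mixture string is properly tractable if and only if it is hierarchical.*

| Mixture string | Example | At the target rank | With constant extra rank |
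|---|---|---|---|
| Hierarchical | `ijr,jkr` | linear time | linear time |
| Acyclic, not hierarchical | `ijr,jkr,klr` | NP-hard at $R=3$ | linear time |
| Cyclic | `ijr,jkr,ikr` | NP-hard at $R=4$ | NP-hard at $R=4$ |

## 4. Theoretical Guarantees

Both sides of the dichotomy concern one norm. A *unit product* is a product of complex-valued factors of modulus at most 1. Given a distribution on cells, let

$$\|v\|_\square=\max\{|\mathbb E[vg]|: g\text{ is a unit product}\}.$$

For acyclic strings, sampled fibers find a product correlated with $v$ whenever this norm is large. For cyclic strings, it is NP-hard to tell whether the norm is near 0 or near 1. We derive the theorems here from five lemmas. The lemmas and Theorem 3.3(b) are proved in Appendix A.

### 4.1 Acyclic strings

Homogeneity gives $\mathcal L(\mathcal Y,\nu z)=\mathbb E\,\mathcal L(x,z)$ for every nonnegative function $z$. The loss also splits as

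$$\mathcal L(x,z)=\mathcal L(x,1)+A(z)-x^\alpha B(z),\qquad A(z)=\frac{z^\gamma-1}{\alpha\gamma},\quad B(z)=\frac{z^\beta-1}{\alpha\beta}, \tag{2}$$

where $B(z)=\alpha^{-1}\log z$ if $\beta=0$. Both $A$ and $B$ are increasing.

After division by $\nu$, finitely many parameter values suffice.

**Lemma 4.1.** *Fix an acyclic string, $R$ and $\epsilon'>0$. There are finite sets $\Gamma\subset(0,\infty)$ and $\mathcal W\subset(0,\infty)^{[R]^K}$ with the following property. For every $\mathcal Y$ of mass 1, some function*

$$s(\mathbf i)=\sum_{\mathbf r}c_{\mathbf r}\prod_m\lambda_{m,\mathbf r}(\mathbf i_{F_m}),\qquad c\in\mathcal W,\quad\lambda_{m,\mathbf r}(\cdot)\in\Gamma, \tag{3}$$

*satisfies $\mathbb E\,\mathcal L(x,s)\le\mathrm{OPT}_R+\epsilon'$.*

*If the string is nested, we may also require that every $c\in\mathcal W$ has the form $\prod_\ell\kappa_\ell(\mathbf r_\ell)$, and that $\lambda_{m,\mathbf r}$ depends on $\mathbf r$ only through $\mathbf r_{\ell(m)}$.*

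**Lemma 4.2.** *Let $\mu$ be any product of conditional distributions $\mu_m(i_m\mid\mathbf i_{P_m})$, and let $w$ take values in $[0,1]$. Let $\delta$ be the least value of $\|w-\mathbb E[w\mid\Pi]\|_\square$ over the partitions visited by Algorithm 1. The expected value of $\delta$ is at most $J^{-1/2^{M+1}}$.*

**Proof of Theorem 3.1.** Each round takes time $O(N)$. The final partition has at most $2^{MJ}$ parts, and the indicator of each part is a product. So the output is a sum of $2^{MJ}$ nonnegative products, which is a model of that rank by connectedness.

Take $s$ from Lemma 4.1 with $\epsilon'=\epsilon/3$. All functions of the form (3) take values in a fixed finite set $V\subset(0,\infty)$. Let $B_*=\max_V|B|$. For each $t\in V$, the ratio $\mathcal L(x,t)/x^\alpha$ tends to infinity with $x$. We can therefore choose the constant $U$ so that

$$2B_*(x^\alpha-U)_+\le\epsilon'\mathcal L(x,t)\qquad\text{for all }x\ge0,\ t\in V. \tag{4}$$

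By (2), the function $\mathbb E[x^\alpha\mid\Pi]^{1/\alpha}$ minimizes $\mathbb E\,\mathcal L(x,u)$ over functions $u$ that are constant on the parts of $\Pi$. The output is therefore at least as good as any $u$ that is constant on the parts of a visited partition.

Let $\Pi$ attain $\delta$. On each part, let $u$ equal the value of $s$ at a $\mu$-random cell of that part. Averaging (2) over this choice gives

$$\mathcal L(\mathcal Y,\hat{\mathcal Y})\le\mathbb E\,\mathcal L(x,s)+\mathbb E\big[x^\alpha\,(B(s)-\mathbb E[B(s)\mid\Pi])\big].$$

Split $x^\alpha=Uw+(x^\alpha-U)_+$ in the last term. By (4), the second piece contributes at most $\epsilon'\,\mathbb E\,\mathcal L(x,s)$. The first contributes

$$U\,\mathbb E\big[(w-\mathbb E[w\mid\Pi])\,B(s)\big]\le UB_*|\Gamma|^{MR^K}\delta .$$

The inequality holds because $B(s)$ is constant on each joint level set of the functions $\lambda_{m,\mathbf r}$, and the indicator of such a set is a unit product.

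For a large constant $J$, Lemma 4.2 and Markov's inequality make this bound at most $\epsilon'$ with probability at least $0.9$. The loss is then at most $(1+\epsilon')(\mathrm{OPT}_R+\epsilon')+\epsilon'\le(1+\epsilon)\mathrm{OPT}_R+\epsilon$. ∎

On a forest, the labels in (3) can be optimized directly.

**Lemma 4.3.** *Let the sets $F_m$ be the root-to-node paths of a forest, and let $\mu$ be as in Lemma 4.2. Fix finite label sets $\Sigma_m$ and $\eta>0$. Given costs $H(\mathbf i;\lambda_1,\dots,\lambda_M)\in[-1,1]$, a randomized algorithm finds, in time $O(N)$, labelings $\lambda_m(\mathbf i_{F_m})\in\Sigma_m$ whose cost $\mathbb E H$ exceeds the minimum by at most $\eta$ in expectation.*

**Proof of Theorem 3.3(a).** Keep $\epsilon'$, $s$, $U$ and $w$ as above, using the nested form of Lemma 4.1. For every $s'$ of that form, $\nu s'$ is a rank-$R$ model. Indeed, $\kappa_\ell$ can be placed in operand $\ell$, and $\lambda_{m,\mathbf r}\,p(i_m\mid\mathbf i_{P_m})^{1/\gamma}$ in operand $\ell(m)$.

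For each $c\in\mathcal W$, apply Lemma 4.3 to the bounded cost $A(s')-UwB(s')$, suitably rescaled. The label of $\mathbf i_{F_m}$ is the array $(\lambda_{m,\mathbf r})_{\mathbf r}$. Keep the best result $s'$. For small $\eta$, its cost exceeds that of $s$ by at most $\epsilon'$ with probability at least $0.9$. By (2) and (4),

$$\mathbb E\,\mathcal L(x,s')\le\mathbb E\,\mathcal L(x,s)+\epsilon'+2B_*\mathbb E(x^\alpha-U)_+\le(1+\epsilon')\,\mathbb E\,\mathcal L(x,s)+\epsilon',$$

and we conclude as before. ∎

### 4.2 Cyclic strings

A *sign instance* consists of a nonempty set $\Omega$ of cells, whose indicator is a product of $0/1$ factors, and a function $W:\Omega\to\{\pm1\}$. Expectations and norms now refer to the uniform distribution on $\Omega$. The instance is:

- *$\delta$-structured* if $W=e_1e_2e_3$ on all but a $\delta$ fraction of $\Omega$, where each $e_j$ is a $\pm1$ function of the indices in one scope;
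- *$\delta$-uniform* if $\|W\|_\square\le\delta$.

**Lemma 4.4.** *For every cyclic string and every $0<\delta<1/3$, it is NP-hard to distinguish $\delta$-structured instances from $\delta$-uniform ones.*

The main difficulty is that $\mathbf 1_\Omega$ must be a product. This requirement lets the model reproduce the zeros outside $\Omega$, so that no entries need to be treated as missing.

Uniformity controls only bounded factors. A fitted model may instead multiply very large factors by very small ones. The next lemma covers this case.

**Lemma 4.5.** *For every integer $n\ge1$ and all $T,\eta>0$, there is a constant $C$ with the following property. If $z$ is a sum of $n$ nonnegative products, then some $\tilde z\ge0$ satisfies $|z-\tilde z|\le\eta$ wherever $z\le T$, and*

$$|\mathbb E[W\phi(\tilde z)]|\le C\,\|\phi\|_\infty\|W\|_\square\qquad\text{for every bounded }\phi.$$

**Proof of Theorem 3.2.** Take a sign instance from Lemma 4.4, with $\delta$ chosen last. If $|\mathbb EW|>\delta$, the instance is not uniform, and we output the tensor with a single entry 1. Otherwise let $y_{\mathbf i}=1$ if $\mathbf i\in\Omega$ and $W(\mathbf i)=1$, and let $y_{\mathbf i}=0$ elsewhere. The mass lies between $(1-\delta)|\Omega|/2$ and $(1+\delta)|\Omega|/2$.

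*Structured instances.* For small $\rho>0$, consider

$$\hat y=\mathbf 1_\Omega\sum_{\sigma\in\{\pm1\}^3:\ \sigma_1\sigma_2\sigma_3=1}\ \prod_{j=1}^3\rho^{\mathbf 1[e_j\ne\sigma_j]} .$$

This is a sum of four nonnegative products, hence a rank-4 model. On $\Omega$ it equals $z_+=1+3\rho^2$ where $e_1e_2e_3=1$, and $z_-=3\rho+\rho^3$ elsewhere. Its loss divided by $|\Omega|$ is at most

$$\mathcal L(1,z_+)+\mathcal L(0,z_-)+\delta\,[\mathcal L(0,z_+)+\mathcal L(1,z_-)] .$$

This is arbitrarily small if we choose first $\rho$ and then $\delta$ small.

*Uniform instances.* Let $\phi_j=\min(\mathcal L(j,\cdot),c_{\mathcal L})$ for $j=0,1$. These functions are uniformly continuous, equal $c_{\mathcal L}$ beyond some $T$, and satisfy $\phi_0+\phi_1\ge c_{\mathcal L}$. Choose $\eta$ so that each varies by at most $\epsilon/4$ over distances at most $\eta$.

Let $z$ be any rank-$R'$ model, and apply Lemma 4.5 with $n=(R')^K$. Then $\mathcal L(j,z)\ge\phi_j(\tilde z)-\epsilon/4$ in every cell. For $z\le T$ this follows from the choice of $\eta$, and for $z>T$ it follows from $\phi_j(z)=c_{\mathcal L}$. Hence

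$$\frac{\mathcal L(\mathcal Y,z)}{|\Omega|}\ge\mathbb E\Big[\frac{1+W}2\phi_1(\tilde z)+\frac{1-W}2\phi_0(\tilde z)\Big]-\frac\epsilon4\ge\frac{c_{\mathcal L}}2-\frac{Cc_{\mathcal L}\delta}2-\frac\epsilon4 .$$

For small $\delta$, this gives $\mathcal L(\mathcal Y,z)\ge(c_{\mathcal L}-\epsilon)\operatorname{mass}(\mathcal Y)$. ∎

## 5. Related Work

The family of models is the generalized tensor factorization of Yılmaz et al. (2011). Hood and Schein (2026) give monotone updates for the whole family. We know of no earlier classification of its strings by the complexity of global fitting.

Existing global guarantees concern particular models or losses. Arora et al. (2012) solve exact nonnegative matrix factorization in polynomial time at fixed rank, and give an approximate version for squared error. Wang and Yuan (2026) compute minimum-length exact nonnegative CP decompositions from a supplied decomposition of fixed length. Huang and Sidiropoulos (2017) solve the rank-one KL problem. Song et al. (2019) obtain relative-error tensor approximations, including ones with extra rank, without nonnegativity. Theorems 3.1 and 3.3(a) allow an additive error, and in exchange cover entire classes of strings and divergences on arbitrary data.

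Algorithm 1 builds on the weak regularity lemma of Frieze and Kannan (1999). Rescaling by marginals appears in Fernandez de la Vega et al. (2005), and regularization by sampled neighborhoods in Ishigami (2006). Jeronimo et al. (2021) prove algorithmic regularity on sparse sets of tuples under an expansion hypothesis. Lemma 4.2 needs no expansion, because its test functions have the same scopes as the reference measure. Lemma 4.3 applies the exhaustive sampling of Arora et al. (1999) recursively.

The closest lower bounds involve missing entries. Hardt et al. (2014) derive hardness of matrix completion with constant extra rank from a graph coloring assumption. Barak and Moitra (2016) relate tensor completion to random parity equations. Theorem 3.2 is an NP-hardness result for fully observed data, and it starts from the theorem of Håstad (2001). For the string of Example 3, our norm is a version of the cylinder-intersection discrepancy of Babai et al. (1992).

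The reduction borrows three devices: small-bias sets (Alon et al., 1992), graphs without accidental triangles (Ruzsa and Szemerédi, 1978), and dual functions as used in additive combinatorics (Green and Tao, 2008).

Both dividing lines are known in other settings. Acyclicity characterizes well-behaved database schemes (Beeri et al., 1983) and decomposable log-linear models (Darroch et al., 1980). Hierarchical structure governs the evaluation of conjunctive queries without self-joins on probabilistic databases (Dalvi and Suciu, 2007).

## 6. Discussion and Conclusion

To decide whether a connected einsum model is tractable, erase its latent letters and test what remains for acyclicity. For the models fit by Hood and Schein, with complete data and the divergences of Theorem 3.3(a), a fit that is far from optimal could in principle be avoided by better initialization. For cyclic strings, no polynomial-time scheme of restarts and constant overparameterization succeeds on all inputs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

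Several questions remain open. Our constants are enormous, and the least sufficient extra rank is unknown. The algorithms do not cover missing entries or $\beta<0$. We have not classified disconnected strings, and we have located the boundary of proper tractability only for mixture strings.

## A. Proofs of Theoretical Results

### Proof of Lemma 4.1

**Normalizing a near-optimal model.** Take a rank-$R$ model $\hat{\mathcal Y}$ with loss at most $\mathrm{OPT}_R+\epsilon'/3$. By (2),

$$\alpha t\,\frac{d}{dt}\mathcal L(\mathcal Y,t\hat{\mathcal Y})=\sum_{\mathbf i}(t\hat y_{\mathbf i})^\gamma-\sum_{\mathbf i}y_{\mathbf i}^\alpha(t\hat y_{\mathbf i})^\beta .$$

By Hölder's inequality, this is positive whenever $\operatorname{mass}(t\hat{\mathcal Y})>1$. After scaling down, we may assume $\operatorname{mass}(\hat{\mathcal Y})\le1$.

Fix $\mathbf r$, and eliminate the modes $m=M,\dots,1$ from the product $\hat y_{\mathbf i,\mathbf r}^\gamma$. At step $m$, the variables of every remaining factor lie in $[m]$ and in a single scope. The factors involving $i_m$ therefore multiply to a function of $\mathbf i_{F_m}$. Write this function as a conditional distribution $q_{m,\mathbf r}(i_m\mid\mathbf i_{P_m})$ times a normalizer depending on $\mathbf i_{P_m}$, with $q_{m,\mathbf r}$ uniform where the normalizer vanishes. Return the normalizer to the remaining factors.

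We obtain $\hat y_{\mathbf i,\mathbf r}^\gamma=c_{\mathbf r}^\gamma\prod_mq_{m,\mathbf r}$, where $c_{\mathbf r}^\gamma=\sum_{\mathbf i}\hat y_{\mathbf i,\mathbf r}^\gamma\le1$. On the support of $\mu$,

$$z:=\frac{\hat y}{\nu}=\sum_{\mathbf r}c_{\mathbf r}\prod_m\rho_{m,\mathbf r},\qquad\rho_{m,\mathbf r}=\left(\frac{q_{m,\mathbf r}(i_m\mid\mathbf i_{P_m})}{p(i_m\mid\mathbf i_{P_m})}\right)^{1/\gamma}.$$

Here $\mathbb Ez^\gamma\le1$ and $\mathbb E\,\mathcal L(x,z)\le\mathcal L(\mathcal Y,\hat{\mathcal Y})$. Writing $\mathbb E_pf=\mathbb E[x^\gamma f]$ for expectation under $p$, we also have $\mathbb E_p\rho_{m,\mathbf r}^\gamma\le1$.

**Truncating.** Define $z_T\le z$ by replacing each $\rho_{m,\mathbf r}$ with $\min(\rho_{m,\mathbf r},T)$. By (2), the loss grows by at most $\Delta=\mathbb E[x^\alpha(B(z)-B(z_T))]$.

Suppose $\beta>0$. Markov's inequality gives $p(z\ne z_T)\le MR^KT^{-\gamma}$. By Hölder's inequality,

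$$\Delta\le\frac1{\alpha\beta}\mathbb E\big[x^\alpha z^\beta\mathbf 1_{z\ne z_T}\big]\le\frac1{\alpha\beta}\big(MR^KT^{-\gamma}\big)^{\alpha/\gamma}.$$

Suppose $\beta=0$. Then $z>0$ on the support of $p$, because the loss is finite. Using $\log_+u\le u^\alpha/\alpha$,

$$\Delta=\frac1\alpha\mathbb E_p\log\frac z{z_T}\le\frac1\alpha\sum_{m,\mathbf r}\mathbb E_p\log_+\frac{\rho_{m,\mathbf r}}T\le\frac{MR^K}{\alpha^2T^\alpha}.$$

In both cases, a constant $T$ gives $\Delta\le\epsilon'/3$.

**Rounding.** Round each $\min(\rho_{m,\mathbf r},T)$ and each $c_{\mathbf r}$ up to a positive multiple of $\eta\le1$. This gives a function $s$ of the form (3) with $z_T\le s\le z_T+O(\eta)$, where the implied constant depends only on $T$, $M$ and $R^K$.

We have $B(s)\ge B(z_T)$. Since $A$ is uniformly continuous on bounded intervals, a small constant $\eta$ also gives $A(s)\le A(z_T)+\epsilon'/3$. This proves the first claim.

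**Nested strings.** The factors gathered at step $m$ are operands in $O_m$ and normalizers from steps $m'$ with $m\in P_{m'}$. For these steps, $O_{m'}\subseteq O_m$. By induction, $q_{m,\mathbf r}$ and its normalizer depend on $\mathbf r$ only through $\mathbf r_{\ell(m)}$. The rounded labels inherit this property, and $c$ has the form $\prod_\ell\kappa_\ell(\mathbf r_\ell)$.

It remains to round $c$ upward while keeping this form. Let $\mathcal C$ be the closure of the set of such arrays with entries in $[0,1]$. Any $\bar c\in\mathcal C$ is a limit of strictly positive arrays of this form. Multiplying a sufficiently close one by $1+\eta/2$ gives such an array $c'$ with $\bar c<c'<\bar c+\eta$ entrywise. These inequalities persist in a neighborhood of $\bar c$. By compactness, finitely many arrays $c'$ serve all of $\mathcal C$, and we take them as $\mathcal W$. ∎

### Proof of Lemma 4.2

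Write $\mathbf E$ for expectation over the random choices of the algorithm. For a function of $\mathbf i_{[m]}$, let $\|\cdot\|_m$ be the norm whose test functions are $c\prod_{j\le m}g_j(\mathbf i_{F_j})$, with $|c|\le1$ and $|g_j|\le1$. Thus $\|\cdot\|_M=\|\cdot\|_\square$ and $\|v_0\|_0=|v_0|$.

**One elimination step.** Condition on all earlier choices. Abbreviate $b=\mathbf i_{[m-1]}$, $a=\mathbf i_{P_m}$ and $i=i_m$. Under $\mu$, the variables $i$ and $b$ are independent given $a$.

Let $g(b)g_m(a,i)$ attain $\|v_m\|_m$, and put $D(a,i)=\sum_b\mu(b\mid a)\,v_m(b,i)g(b)$. Then

$$\|v_m\|_m^2=|\mathbb E[Dg_m]|^2\le\mathbb E|D|^2 .$$

The set $P_m$ is empty or lies in some $F_j$ with $j<m$. So $g^*(b)=g(b)\overline{g(b_a)}$ is a test function for $\|\cdot\|_{m-1}$.

Since $|v_m|\le1$, the mean of $f_m(a,i)$ over $\tau$ is $v_m(b_a,i)$. Therefore $\mathbf E[f_m(a,i)\overline{g(b_a)}]=\overline{D(a,i)}$, and

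$$\mathbf E\|v_{m-1}\|_{m-1}\ge\big|\mathbf E\,\mathbb E[v_mf_mg^*]\big|=\big|\mathbb E[v_mg\overline D]\big|=\mathbb E|D|^2\ge\|v_m\|_m^2 .$$

By Jensen's inequality, each round satisfies $\mathbf Ev_0^2\ge\|v_M\|_\square^{2^{M+1}}$, conditionally on the earlier rounds.

**Summing over rounds.** Suppose a round refines $\Pi$ to $\Pi'$. The sign function $f=\prod_mf_m$ is constant on the parts of $\Pi'$, so

$$v_0=\mathbb E[v_Mf]=\mathbb E\big[(\mathbb E[w\mid\Pi']-\mathbb E[w\mid\Pi])f\big].$$

Hence $v_0^2\le\mathbb E\big[\mathbb E[w\mid\Pi']^2\big]-\mathbb E\big[\mathbb E[w\mid\Pi]^2\big]$. These increments sum to at most 1. Thus $J\,\mathbf E\delta^{2^{M+1}}\le1$, and Jensen's inequality finishes the proof. ∎

### Proof of Lemma 4.3

We use induction on $M$. The case $M=0$ is trivial.

**One tree.** Every label is allowed to depend on the root index, so the problem splits over its values. For each value, try every root label, solve the remaining forest recursively to accuracy $\eta$, and keep the best result.

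**Several trees.** Split the trees into two nonempty groups. Their indices $\mathbf j$ and $\mathbf k$ are independent under $\mu$. Draw independent samples $\mathbf k_1,\dots,\mathbf k_n$, and try every guess for the labels that a fixed optimal solution gives them. For each guess:

1. Label the first group recursively, using the cost averaged over the sample.
2. Fix those labels, and label the second group recursively, using the exact cost.

Keep the best result.

Consider the correct guess. For each $\mathbf j$ and each tuple of labels for the first group, the sample average has expected absolute error at most $n^{-1/2}$. The largest error over these tuples, averaged over $\mathbf j$, therefore has expectation at most $Qn^{-1/2}$, where $Q=\prod_m|\Sigma_m|$. This quantity bounds the sampling error for all labelings of the first group at once.

With recursive accuracy $\eta/3$, the expected excess cost is at most $2Qn^{-1/2}+2\eta/3$. This is at most $\eta$ for a constant $n$. In both cases the total time is $O(N)$. ∎

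### A graph criterion for acyclicity

Join two modes if they share a scope. We use the standard fact that *a string is acyclic if and only if this graph is chordal and each of its cliques lies in a scope*.

Suppose the string is acyclic. All earlier neighbors of $m$ lie in $F_m$. So a clique with last vertex $m$ lies in $F_m$, and on any cycle the two neighbors of the last vertex are adjacent.

Conversely, a chordal graph can be numbered so that each vertex $m$ forms a clique with its earlier neighbors (Dirac, 1961). If $S$ is a scope containing that clique, then $S\cap[m]$ serves as $F_m$.

### Proof of Lemma 4.4

Steps 1–4 treat three modes whose scopes are the three pairs. Steps 5 and 6 extend the result to all cyclic strings.

**Step 1: Parity equations.** Consider a list of equations $\xi_u\xi_v\xi_w=b$, each in three distinct $\pm1$ variables. For every small $\delta_0>0$, Håstad (2001) proves that it is NP-hard to distinguish the following cases:

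- YES: some assignment satisfies at least a $1-\delta_0$ fraction of the equations.
- NO: every assignment satisfies at most a $\frac12+\delta_0$ fraction.

List each equation in all six orders, obtaining $(u_c,v_c,w_c,b_c)$ for $c\in[n]$. The trilinear form

$$\Lambda(f,g,h)=\frac1n\sum_cb_cf(u_c)g(v_c)h(w_c)$$

is symmetric. In the NO case, $|\Lambda(\xi,\xi,\xi)|\le2\delta_0$ on sign vectors, because this polynomial is odd. It is affine in each variable, so the bound holds on the whole cube. The polarization identity

$$\Lambda(f,g,h)=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\Lambda(k_\sigma,k_\sigma,k_\sigma),\qquad k_\sigma=\sigma_1f+\sigma_2g+\sigma_3h,$$

gives $|\Lambda|\le9\delta_0$ for real arguments bounded by 1. Hence $|\Lambda|\le72\delta_0$ for complex arguments bounded by 1.

**Step 2: A support determined by its pairs.** Fix a large integer $H$ and a prime $q\in(2nH,4nH]$. Put $\psi(s)=(1,s,s^2,s^3)\in\mathbb F_q^4$. Choose pairwise disjoint sets $X_1,X'_1,\dots,X_n,X'_n\subset\mathbb F_q$ of size $H$. Let

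$$Z_c=\{\lambda\psi(s):s\in X_c,\ \lambda\in\mathbb F_q\setminus\{0\}\},$$

and define $Z'_c$ from $X'_c$ in the same way. These sets have two properties.

(a) For $a\in\bigcup_cZ_c$ and $a'\in\bigcup_cZ'_c$, the difference $a-a'$ determines $(a,a')$. This holds because any four distinct vectors $\psi(s)$ are linearly independent.

(b) Every nontrivial character of $\mathbb F_q^4$ has mean of modulus at most $3/H$ on each $Z_c$ and $Z'_c$. Indeed, its mean over $\lambda$ is 1 when $s$ is a root of a certain nonzero polynomial of degree at most three, and is $-1/(q-1)$ otherwise.

Let $\Omega_0$ consist of the triples

$$\big((u_c,g+a),\ (v_c,g),\ (w_c,g+a')\big),\qquad c\in[n],\ g\in\mathbb F_q^4,\ a\in Z_c,\ a'\in Z'_c,$$

and let $W_0=b_c$ on such a triple. A triple determines $(c,g,a,a')$. So $W_0$ is well defined, and $c$ is uniform for a uniform triple.

Suppose all three pairs of some triple occur in $\Omega_0$. The pairs in modes $(1,2)$ and $(2,3)$ give differences $a\in Z_c$ and $a'\in Z'_{c'}$. The third pair gives $a-a'\in Z_{c''}-Z'_{c''}$ for some $c''$. By (a), $c=c''=c'$, so the triple lies in $\Omega_0$.

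Every occurring pair that omits mode $m$ has the same number $\Delta_m$ of completions in $\Omega_0$. Here $\Delta_1=\Delta_3=H(q-1)$ and $\Delta_2=1$.

In the YES case, there are sign functions with $W_0=\xi_1(j_1)\xi_2(j_2)\xi_3(j_3)$ on at least a $1-\delta_0$ fraction of the triples $(j_1,j_2,j_3)\in\Omega_0$. In the NO case, all complex functions with $|g_m|\le1$ satisfy

$$\big|\mathbb E_{\Omega_0}[W_0\,g_1(j_1)g_2(j_2)g_3(j_3)]\big|\le\delta_1:=72\delta_0+6/H. \tag{5}$$

To see this, fix $c$. By (b) and Parseval's identity, the function $g\mapsto\mathbb E_a\,g_1(u_c,g+a)$ is within $3/H$ in $L^2$ of its mean $\tilde g_1(u_c)$. The same holds for $g_3$, and $a$ and $a'$ are independent. So the expectation in (5) is within $6/H$ of $\Lambda(\tilde g_1,\tilde g_2,\tilde g_3)$, where each $\tilde g_m$ averages out the $\mathbb F_q^4$ coordinate.

**Step 3: Hiding the equations.** A function of two indices can still read off $b_c$. To make this useless, we hide the genuine triples among decoys.

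Fix a large integer $D$, and add $D\Delta_m$ new symbols, called *blanks*, to mode $m$. Let $\Omega_1$ consist of $\Omega_0$ and all triples obtained from it by replacing one coordinate with a blank. Let $W_1=W_0$ on $\Omega_0$ and $W_1=1$ on the new triples. Three facts follow:

- A uniform triple of $\Omega_1$ lies in $\Omega_0$ with probability $1/(3D+1)$.
- Given two nonblank coordinates, the third is a uniformly random blank with probability $D/(D+1)$.
- A triple lies in $\Omega_1$ whenever its three pairs occur there. Two blanks never occur together, and a nonblank pair occurs in $\Omega_1$ only if it occurs in $\Omega_0$.

The instance is $\Omega=\Omega_1^t$, with $W=\prod_{s=1}^tW_1(\omega_s)$. The index $i_m$ lists the $m$th coordinates of the triples $\omega_1,\dots,\omega_t$. By the third fact, $\mathbf 1_\Omega$ is a product of $0/1$ factors.

In the YES case, set $\xi_m=1$ on blanks, and let $\chi_m$ indicate that $j_m$ is blank. With subscripts modulo 3, consider

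$$\prod_{m=1}^3\xi_m(j_m)^{\,1+\chi_{m-1}+\chi_{m+1}} .$$

This is a product of three sign functions of pairs. It equals $\xi_1\xi_2\xi_3$ on $\Omega_0$ and equals 1 on the rest of $\Omega_1$. Multiplying over the $t$ positions shows that the instance is $t\delta_0$-structured.

**Step 4: Uniformity in the NO case.** Let $\theta=|\mathbb E[Wf_1f_2f_3]|$, where $|f_m|\le1$ and $f_m$ does not depend on $i_m$. Define in turn

$$h_1=\overline{\mathbb E[Wf_2f_3\mid i_2,i_3]},\qquad h_2=\overline{\mathbb E[Wh_1f_3\mid i_1,i_3]},\qquad h_3=\overline{\mathbb E[Wh_1h_2\mid i_1,i_2]} .$$

By Cauchy–Schwarz, $\mathbb E[Wh_1f_2f_3]=\mathbb E|h_1|^2\ge\theta^2$. Repeating this argument twice gives $\mathbb E[Wh_1h_2h_3]\ge\theta^8$.

Fix a position $s$ and the triples in all other positions. Let $\omega_s=(j_1,j_2,j_3)$ range over $\Omega_0$.

The function $h_3$ averages $\overline{Wh_1h_2}$ over a resampled index $i_3$, whose positions are independent. Outside position $s$, their distribution does not depend on $(j_1,j_2)$. At position $s$, the resampled symbol is a uniformly random blank with probability $D/(D+1)$. Once a resampled index with a blank there is fixed, $W$ is constant, $h_1$ depends only on $j_2$, and $h_2$ depends only on $j_1$.

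So $h_3$ is within $1/(D+1)$, pointwise, of an average of functions $g_1(j_1)g_2(j_2)$ whose factors are bounded by 1. The same reasoning applies to $h_1$ and $h_2$, using the functions that define them. Thus $h_1h_2h_3$ is within $3/(D+1)$ of an average of functions $g_1(j_1)g_2(j_2)g_3(j_3)$. By (5),

$$\big|\mathbb E_{\omega_s\in\Omega_0}[Wh_1h_2h_3]\big|\le\delta_1+\frac3{D+1}.$$

Now condition on $s$ being the first position whose triple lies in $\Omega_0$, and on the triples in all other positions. Then $\omega_s$ is uniform on $\Omega_0$. Adding the probability that no such position exists gives

$$\theta^8\le72\delta_0+\frac6H+\frac3{D+1}+\Big(1-\frac1{3D+1}\Big)^t .$$

Choose $H$ and $D$, then $t$, then $\delta_0$, so that the right side is at most $\delta^8$ and $t\delta_0\le\delta$. All four are constants, so the reduction takes polynomial time.

**Step 5: All $(k-1)$-subsets of $k$ modes.** We pass from $k\ge3$ modes to $k+1$. Given $(\Omega,W)$ and a new constant $t$, put

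$$\Omega'=\Omega^t\times[t],\qquad W'(\omega_1,\dots,\omega_t,s)=W(\omega_s).$$

Each old mode lists its $t$ coordinates, and the new mode holds $s$. The indicator of $\Omega'$ is a product. If $W$ is $\delta$-structured, then so is $W'$, using the functions $e_j(\omega_s)$.

Suppose $W$ is $\delta$-uniform. A unit product on $\Omega'$ has the form $f(\omega)g_s(\omega)$, where $|f|\le1$ and each factor of $g_s$ omits an old mode. By Cauchy–Schwarz,

$$|\mathbb E[W'fg_s]|^2\le\frac1{t^2}\sum_{s,s'}\big|\mathbb E\big[W(\omega_s)W(\omega_{s'})\,g_s\overline{g_{s'}}\big]\big|\le\frac1t+\delta .$$

For the last inequality, take $s\ne s'$ and fix every position except $s$. Then $W(\omega_{s'})g_s\overline{g_{s'}}$ is a unit product in $\omega_s$. Starting from a small enough $\delta$ and taking $t$ large completes the induction.

**Step 6: Every cyclic string.** By the graph criterion, the graph of modes contains a minimal clique that lies in no scope, or a chordless cycle of length at least four. Give all other modes dimension one.

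In the first case, the clique has $k\ge3$ modes. The maximal restrictions of scopes to it are exactly its $(k-1)$-subsets, so Steps 1–5 apply.

In the second case, number the cycle $1,\dots,k$. The maximal restrictions of scopes are its edges. Take a three-mode instance, and copy its third index into the modes $3,\dots,k$. The constraints $i_3=\dots=i_k$ are functions on edges, so the indicator of the new support is a product. On this support, the edges $\{1,2\}$, $\{2,3\}$ and $\{k,1\}$ see the three original pairs, and the other edges see only the third index. So structure and uniformity are both preserved. ∎

### Proof of Lemma 4.5

Let $h=\prod_\ell f_\ell$ be one of the $n$ products, and put $\tau=\eta/(nLT)$. Where $h>0$, define $k_\ell=\lfloor\tau^{-1}\log f_\ell\rfloor$ and $k=\sum_\ell k_\ell$. Then $e^{\tau k}\le h\le e^{\tau(k+L)}$.

Let $\mathcal I$ be the finite set of integers $j$ with $e^{-\tau L}\eta/n\le e^{\tau j}\le T$. Put $\tilde h=e^{\tau k}$ if $h>0$ and $k\in\mathcal I$, and $\tilde h=0$ otherwise.

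Suppose $0<h\le T$. If $k\in\mathcal I$, then $0\le h-\tilde h\le T\tau L=\eta/n$. If $k\notin\mathcal I$, then $h<\eta/n$. So the sum $\tilde z$ of the $n$ functions $\tilde h$ is within $\eta$ of $z$ wherever $z\le T$.

For every integer $j$,

$$\mathbf 1[h>0,\ k=j]=\int_0^1e^{-2\pi\sqrt{-1}\,\xi j}\prod_\ell\mathbf 1[f_\ell>0]\,e^{2\pi\sqrt{-1}\,\xi k_\ell}\,d\xi ,$$

which is an average of unit products. The indicator of $\tilde h=0$ is 1 minus the sum of these indicators over $j\in\mathcal I$. So the indicators of the level sets of $\tilde h$ are linear combinations of averages of unit products. Their coefficients have total absolute value $2|\mathcal I|+1$.

Unit products are closed under multiplication. Expanding $\phi(\tilde z)$ over the joint level sets of the $n$ functions $\tilde h$ proves the claim with $C=(2|\mathcal I|+1)^n$. ∎

### Proof of Theorem 3.3(b)

**Finding a path.** By the graph criterion, the scopes are the maximal cliques of a chordal graph. The string is not hierarchical, so there are adjacent modes $j$ and $k$, a scope containing $j$ but not $k$, and a scope containing $k$ but not $j$.

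By maximality, the first scope contains a mode $i$ that is not adjacent to $k$. The second contains a mode $l$ that is not adjacent to $j$. By chordality, $i$ and $l$ are not adjacent, so $i,j,k,l$ is an induced path.

Give all other modes dimension one, and give modes $i$ and $l$ dimension three. At rank 3, the slices of the model are the $3\times3$ matrices

$$\hat Y_{jk}=\sum_{r=1}^3b_{jkr}\,\mathbf a_{jr}\mathbf c_{kr}^\top .$$

After rescaling $b$, we may take all $\mathbf a_{jr}$ and $\mathbf c_{kr}$ to be probability vectors.

**The reduction.** Petrank (1994) proves that, for some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

Let $k$ range over the vertices and edges of the graph. For each edge $e=uv$, give $j$ three values $e,e_u,e_v$. With $\mathbf e_1,\mathbf e_2,\mathbf e_3$ the standard basis, set

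$$Y_{e,e}=Y_{e_u,u}=Y_{e_v,v}=\mathrm{Id}_3,\qquad Y_{e,u}=\mathbf e_1\mathbf e_1^\top,\qquad Y_{e,v}=\mathbf e_2\mathbf e_1^\top .$$

All other slices are zero. The mass is 11 per edge.

**Colorable graphs.** Let $\chi$ be a proper coloring. For each vertex $u$, let $(\mathbf c_{ur})_r$ be an ordering of the basis with $\mathbf c_{u,\chi(u)}=\mathbf e_1$. For each edge $e=uv$, let $(\mathbf a_{er})_r$ be an ordering with $\mathbf a_{e,\chi(u)}=\mathbf e_1$ and $\mathbf a_{e,\chi(v)}=\mathbf e_2$. Put $\mathbf c_{er}=\mathbf a_{er}$, $\mathbf a_{e_ur}=\mathbf c_{ur}$ and $\mathbf a_{e_vr}=\mathbf c_{vr}$. Coefficients $b_{jkr}\in\{0,1\}$ then reproduce every slice exactly.

**Graphs far from colorable.** Given any rank-3 model, color each vertex $u$ by an $r$ that maximizes the first entry of $\mathbf c_{ur}$.

Suppose the five slices of an edge $e=uv$ are fit exactly. If $\mathrm{Id}_3$ is a sum of three nonnegative rank-one terms, then each term is a single diagonal entry. So $(\mathbf a_{er})_r$, $(\mathbf c_{ur})_r$ and $(\mathbf c_{vr})_r$ are orderings of the basis. The last two slices then force the unique maximizers for $u$ and $v$ to differ.

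The loss on these five slices is a continuous function, with values in $[0,\infty]$, of finitely many parameters. It is the same function for every edge. Its sublevel sets are compact, because $\sum_rb_{jkr}$ is the sum of the entries of $\hat Y_{jk}$. It has no zero on the closed set where $u$ and $v$ share a maximizer, so it is at least some $c_0>0$ there.

Every monochromatic edge therefore costs at least $c_0$. Different edges use different slices, so the theorem holds with $c=c_0\epsilon_0/11$. ∎

## B. Algorithmic Details

**Finite precision.** For rational $\alpha$, $\beta$ and data, both algorithms can be implemented in randomized polynomial time in the bit model.

Fix a small constant $\xi>0$. Replace $p$ by a rational distribution with the same support and entrywise relative error at most $\xi$. Compute $w$ and the labeling costs to additive error $\xi$. The resulting reference distribution is within a factor $1\pm O(\xi)$ of $\mu$ in every cell.

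Lemmas 4.2 and 4.3 apply to these rounded quantities. Returning to the exact ones changes each bounded conditional expectation, each norm $\|\cdot\|_\square$ used above, and each labeling cost by $O(\xi)$. The computation consists of a constant number of passes of rational arithmetic, so bit lengths remain polynomial. Sampling can be done with negligible error.

Finally, round the output factors upward with relative error at most $\xi$. By (2), the loss grows by at most $O(\xi)\operatorname{mass}(\hat{\mathcal Y})$. This mass is at most 1 for Algorithm 1, by Jensen's inequality, and at most $(\max V)^\gamma$ in Theorem 3.3(a). Running the algorithms with $\epsilon/2$ and a sufficiently small $\xi$ absorbs all of these errors.
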